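# Merging in Place with Almost One Write per Record

Claude

*Autonomous unpublished manuscript*

## Abstract

DovetailSort ends each recursive call by merging adjacent sorted runs. Its merge uses scratch space for up to half of the records and relocates the others up to twice. We ask whether a linear-work merge with little workspace can write each record just once, and we determine how close it can get.

With $O(s)$ workspace, $2\le s\le n$, our deterministic algorithm stably merges $n$ records in $O(n)$ work, using only $O(n/\log s)$ moves more than the minimum for the given input. For every fixed $\varepsilon>0$ and large $n$, this gives $(3/2+\varepsilon)n$ moves in constant workspace. The constant $3/2$ is optimal. The best earlier bounds we know of are about $3n$ without stability and at least $5n$ with it. A parallel version has polylogarithmic span and $O(\log n)$ stack space, and makes $n+O(n/\log\log n)$ array writes.

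We also prove that the excess $n/\log s$ is necessary for comparison-based algorithms that make $O(n)$ comparisons, whenever $s\le n^\delta$ for a small constant $\delta$.

## 1 Introduction

When records are large or writes are expensive, most of the cost of a merge is data movement. Dong, Dhulipala, Gu and Sun [1] meet this cost in parallel integer sorting. Their DovetailSort sets frequent (*heavy*) keys aside, sorts the other keys recursively, and then interleaves the two sequences. To save movement, its *dovetail merge* copies only the smaller side to a scratch array, and relocates the rest by direct copies or pairs of reversals. This suggests a question: *can a linear-work merge with little workspace write each record into the array only once?*

***Algorithmic Challenges.*** Linear-time merging in constant workspace goes back to Kronrod [2], and stable merging with these bounds to Trabb Pardo [3]. Later work reduced the number of moves [4, 5] (see Tab. 1). Work-efficient parallel in-place merges are due to Gu, Obeya and Shun [6] and to Hutton and Melrod [7]. The common approach is to permute blocks and also to merge locally, which handles a typical record in both stages. The recent paged merge of Moltmann, Nakajima and Wild [8] likewise needs a page permutation to make its output contiguous. To write a record once, we must instead follow the cycles of the merge permutation. These cycles jump across the array, and finding the next cell on a cycle ordinarily takes a binary search.

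***Lower-Bound Challenges.*** With $O(n)$ extra bits, one can store the interleaving and follow the cycles directly. A lower bound therefore has to use the limit on workspace. It must also allow for algorithms that store information in the order of the records.

| Algorithm | Stable | Workspace | Moves |
|---|---|---|---|
| Geffert et al. [4] | no | $O(1)$ | $3n+o(n)$ |
| Geffert et al. [4] | yes | $O(1)$ | $12n_1+5n_2+o(n)$ |
| Chen [5] | yes | $O(1)$ | $7n_1+6n_2+o(n)$ |
| Thm. 4.1, fixed $\varepsilon>0$ | yes | $O(1)$ | $(3/2+\varepsilon)n$ |
| Thm. 4.1 | yes | $O(s)$ | $\mathrm{opt}+O(n/\log s)$ |
| Thm. 4.6 (lower bound) | either | $s\le n^\delta$ | $\mathrm{opt}+\Omega(n/\log s)$ |

**Table 1.** Linear-time comparison-based merging of runs of lengths $n_1\le n_2$, where $n=n_1+n_2$. Here $\mathrm{opt}\le 3n/2$ is the least number of moves that merges the given input.

***Our Contributions.*** We give an algorithm, TowerMerge, that exceeds $\mathrm{opt}$ by $O(n/\log s)$ moves and makes $n+O(n/\log n)$ comparisons (Thm. 4.1). We prove a matching lower bound for $s\le n^\delta$, which also holds for randomized algorithms (Thm. 4.6). For linear-work comparison-based merging, this has two consequences.

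- Constant workspace achieves $(1+\varepsilon)n$ writes for every fixed $\varepsilon>0$, but cannot achieve $(1+o(1))n$.
- In the strong parallel in-place model of [6], the optimal worst-case number of writes is $n+\Theta(n/\log\log n)$.

For a dovetail merge with $m$ heavy keys, we also observe that $O(m)$ words let a sequential algorithm attain $\mathrm{opt}$ exactly (Thm. 5.1).

## 2 Preliminaries

**2.1 Notations.** The array has cells $0,\dots,n-1$ and holds a sorted run $U$ followed by a sorted run $V$. The stable merge sends the record in cell $x$ to cell $\sigma x$, and $\tau=\sigma^{-1}$. A cell is *misplaced* if $\sigma x\ne x$, and $\mu$ is the number of misplaced cells. Logarithms are in base 2, and $n$ is sufficiently large.

**2.2 Computational Models.** Records can only be compared and copied. *Workspace $s$* means $s$ words of $\lceil\log n\rceil$ bits, with the usual word-RAM operations, and $s$ registers that each hold a record. A *move* is any copy of a record. A *write* is a move into the array.

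The minimum number of moves is
$$\mathrm{opt}=\mu+\#\{\text{cycles of }\sigma\text{ of length at least }2\}\le 3n/2 .$$
Following each cycle with one register attains this. Conversely, every misplaced cell needs a last write. When the first cell of a cycle receives its last write, its original record must have been saved by a further move. If $|U|=|V|$ and all of $V$ precedes all of $U$ in the output, then $\mathrm{opt}=3n/2$.

For parallel algorithms we use work and span with binary forking. As in [6], workspace is the stack space of a one-processor execution. The *strong parallel in-place model* allows $O(\log n)$ such space and requires polylogarithmic span.

**2.3 In-Place Merging and Encoded Memory.** We use two known ways to stably merge $L$ records. The first takes $O(L)$ time and $O(1)$ workspace [3, 4]. The second, in the style of [9], splits at the median, rotates by reversals and recurses. It takes $O(L\log L)$ work, $O(\log^2L)$ span and $O(\log L)$ workspace.

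Two records with different keys can store a bit in their order [10]. We call memory made of such bits *encoded*. Accessing an encoded word costs $O(\log n)$ work, comparisons and moves.

**2.4 Itineraries and Cylinders.** Suppose the array is split into $k\ge2$ intervals, called *fragments*, on each of which $\sigma$ is increasing. The *itinerary* of $x$ lists the fragments containing $x,\sigma x,\sigma^2x,\dots$. For a word $u$, the *cylinder* $C_u$ is the set of cells whose itinerary starts with $u$.

By induction on $q=|u|$, the set $C_u$ is an interval and $\sigma,\dots,\sigma^q$ are increasing on it. An increasing map on integers cannot shrink distances within an interval. So for $x<y$ in $C_u$, the difference $\sigma^ty-\sigma^tx$ is nondecreasing in $t\le q$. It follows that
$$Z_{u,d}=\{x\in C_u:\sigma^qx=x+d\}$$
is an interval, and that each of $\sigma,\dots,\sigma^q$ is a translation on it.

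**2.5 Related Techniques.** Cutting orbits into long segments is the idea of Rokhlin towers in ergodic theory. Our marking rule comes from winnowing [11] and string synchronizing sets [12]. From the latter we also take the greedy ordering of labels and the separate treatment of periodic regions. The rate $1/\log s$ is known for cutting de Bruijn graphs, which describe the perfect shuffle, into parts of size $s$ [13, 14]. Our lower bound divides time into phases as Borodin and Cook do [15].

## 3 The TowerMerge Algorithm

The algorithm cuts the cycles of $\sigma$ at a set $E$ of $O(n/h)$ cells, where $h=\Theta(\log s)$. Apart from a small reserve, every record destined for a cell outside $E$ is written there directly. The records destined for $E$ are parked and repaired later, at $O(1)$ moves each.

Let $k$ be the absolute constant from Step 1, and let $c$ be an integer constant fixed below. Set
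$$h=\max\Big\{1,\Big\lfloor\frac{\log s}{12c\log k}\Big\rfloor\Big\},\qquad \Lambda=k^h\lceil\log n\rceil,\qquad \beta=\Lambda^c,\qquad B=\beta^2 .$$
Then $k^{3h}=O(s)$ and $B^3\le n$.

A list is *short* if its length is $(n/B)\Lambda^{O(1)}$. A computation is *cheap* if it uses $(n/\beta)\Lambda^{O(1)}$ work and memory. The hidden exponents will not depend on $c$. We can therefore fix $c$ so that all cheap computations together, run in encoded memory, use at most $L=\lceil n/\log^2n\rceil$ operations and bits.

### 3.1 Step 1: Reserving

Call the first $L$ records of the output *low* and the last $L$ *high*. By binary search, write the input as $U_1U_2U_3V_1V_2V_3$, where $U_1,V_1$ are low and $U_3,V_3$ are high. Assume that every low key is strictly smaller than every high key. Sec. 3.5 treats the other case.

With $O(1)$ interval swaps of total length $O(L)$, bring the low records to the first $L$ cells and the high records to the last $L$. At each end, restore the original order by $O(1)$ rotations and merge as in Sec. 2.3. Pairing the $i$-th low record with the $i$-th high record now gives $L$ encoded bits.

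The remaining cells form at most $k=O(1)$ fragments, each a contiguous part of $U$ or $V$. We remember their original order and use it to break ties. In Steps 2–4, $\sigma$, $\tau$ and itineraries refer to this middle part. Since $\sigma$ has changed on only $O(L)$ cells, $\mu$ and $\mathrm{opt}$ have changed by $O(L)$.

### 3.2 Step 2: Planning

This step moves nothing in the middle, so $k$ binary searches evaluate $\sigma$. We compute the following objects and store them in encoded memory.

***Rings.*** A word is *canonical* if it is not a power of a shorter word and is the least of its cyclic shifts. Take a canonical $u$ of length $q\le h$ and an integer $d$ with $|d|\le B$. Let $Y_{u,d}$ be the interval of cells in $Z_{u,d}$ whose itinerary agrees with $uuu\cdots$ for $3h$ symbols. Cut it into intervals of length $B^2$, the last possibly shorter.

Each resulting interval $Y$ defines a *ring* with *levels* $Y,\sigma Y,\dots,\sigma^{q-1}Y$. The map $\sigma$ translates each level onto the next, and the last level onto $Y+d$. The cells of $Y\triangle(Y+d)$ are called *gates*. There are $n/B^2+O(k^hB)$ rings at most, and hence $O(k^hn/B)$ gates. Let $W$ be the set of cells in no ring.

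***Marks.*** The *superblock* of $x$ is $\lfloor x/B\rfloor$, and its *label* is this number modulo a prime $p$. The *window* of $x$ lists the labels of $x,\sigma x,\dots,\sigma^hx$. Given an order on the labels, $x$ is *marked* if its window repeats a label, or if the least label in its window comes first or last. Lem. 4.3 chooses $p$ and the order. The set $E$ consists of all gates and all marked cells of $W$.

***Chains.*** The *chain* of $e\in E$ is $\tau e,\tau^2e,\dots,\tau^je$, where $j\ge1$ is least with $\tau^je\in E$. The chains partition the cycles that meet $E$.

***Towers.*** A *cut at $z$* separates $z-1$ from $z$. Form a partition $\Pi$ into intervals by cutting

- at the boundaries of the superblocks, the fragments, the levels and $E$;
- on both sides of every gate;
- at $\sigma a$, for the first cell $a$ of each fragment.

Refine $\Pi$ to $\Pi'$ by cutting at $\sigma^ta$ for every left endpoint $a$ of $\Pi$ and every $1\le t\le h$.

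Each $J\in\Pi'$ with $J\subseteq E$ and $\tau J\subseteq W$ is the root of a tree, called its *tower*. The children of a node $I$ are the nonempty intersections of $\tau I$ with the fragments. A non-root node contained in $E$ is a leaf. Lem. 4.4 shows that a tower is a binary tree of intervals whose non-root nodes hold exactly the chains of $J$.

### 3.3 Step 3: Rotating

To *rotate* the chain of $e$, take the record in $\tau e$ into a register. For $i=1,\dots,j-1$, move the record in $\tau^{i+1}e$ to $\tau^ie$. Then *park* the saved record, whose destination is $e$, in $\tau^je$. This takes $j+1$ moves and finishes every cell of the chain outside $E$.

***In a ring.*** The $q$ level offsets let us evaluate $\tau$ in constant time. If $d=0$, the ring consists of cycles of length $q$, and we follow each nontrivial one with one register. Otherwise we rotate the chain of each $e\in(Y+d)\setminus Y$, which ends on reaching $Y\setminus(Y+d)$.

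***In a tower.*** We rotate the chains of all $e\in J$ in increasing order. Each non-root node keeps a pointer to its first unused cell, called its *head*. Starting at the root, choose the child with the smaller head record, ignoring exhausted children and breaking ties in favor of $U$. Move that record to the parent's vacated cell, or to the register if the parent is the root. Advance the child's pointer and continue from that child. At a leaf, park the saved record in the vacated cell.

The parked records arrive in order of destination but are scattered over the leaves. We rearrange them as they arrive, using Lem. 4.5. They then form $O(2^h)$ *pieces*, where a piece is an interval of records that must be translated to an interval of $E$. Each record parked in a ring is a piece by itself.

### 3.4 Step 4: Repairing

We now have a short list of pieces, each of length at most $B$. Their positions partition $E$, and so do their destinations. Divide the array into aligned *blocks* of $\beta$ cells.

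1. Rotate each piece of length at least $\beta$ to the left by its position minus its destination, reduced modulo $\beta$. Now all but at most $3\beta$ records of each piece lie in whole blocks that must go unchanged to blocks inside $E$.
2. Extend this partial map to a permutation of all blocks inside $E$, and apply it.
3. List the positions and destinations of the remaining records, and apply that permutation.

Each permutation is applied by two rounds of disjoint swaps, since the shift $i\mapsto i+1$ on a cycle is $i\mapsto-i$ followed by $i\mapsto1-i$ (cf. [16]). The tables have $(n/\beta)\Lambda^{O(1)}$ entries, so the step costs $O(|E|)$ plus a cheap computation. Finally, we reset the encoded bits.

### 3.5 Base Case

Suppose the largest low key equals the smallest high key. Then all keys in $U_2$ and $V_2$ are equal. Perform the rotations
$$U_3V_1\to V_1U_3,\qquad U_2V_1\to V_1U_2,\qquad U_3V_2\to V_2U_3$$
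by following cycles, skipping any rotation with an empty side. Then merge the two ends. Each rotation has at most $L$ cycles, and $U_2$ and $V_2$ move only if they are misplaced. So the rotations take $\mu+O(L)$ moves.

## 4 The Theory of Small-Space Merging

### 4.1 The Analysis of TowerMerge

**Theorem 4.1.** *Let $2\le s\le n$. TowerMerge deterministically and stably merges two adjacent runs in $O(n)$ time and $O(s)$ workspace. It makes at most $n+O(n/\log n)$ comparisons, $\mu+O(n/\log s)$ writes and $\mathrm{opt}+O(n/\log s)$ moves. A race-free parallel version has the same bounds on work, comparisons, writes and moves, with span $(s\log n)^{O(1)}$ and workspace $O(s+\log n)$.*

The marks handle orbits that keep visiting new superblocks. We first show that the rings absorb almost all other orbits. Call $x$ *recurrent* if $|\sigma^qx-x|\le B$ for some $1\le q\le h$.

**Lemma 4.2.**

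*(a) The levels of all rings are pairwise disjoint.*

*(b) If $x$ is not a gate, then $x$ and $\tau x$ lie in the same ring or both lie in $W$. The gates lying in the ring of $Y$ are exactly the cells of $Y\setminus(Y+d)$.*

*(c) Only $O(hk^hB^2)$ recurrent cells lie in $W$.*

*Proof.* (a) The itinerary of a cell in $\sigma^tY_{u,d}$ agrees for $2h$ symbols with $uuu\cdots$ shifted by $t$. Two sequences with periods $q$ and $q'$ that agree on their first $q+q'$ symbols are equal [17]. So the cell determines this periodic sequence, and hence $u$ and $t$, because $u$ is canonical. Applying $\tau^t$ to the cell then determines $d$ and $Y$.

(b) The map $\tau$ keeps every cell of a ring inside that ring, except possibly those in $Y\setminus(Y+d)$. The map $\sigma$ sends every cell of a ring into that ring or into $(Y+d)\setminus Y$. This proves the first claim.

For the second, suppose a gate $x$ lies in the ring of $Y$ but not in $Y\setminus(Y+d)$. By (a), $x\in(Y'+d')\setminus Y'$ for some ring $Y'$, so $\tau x$ is in the last level of $Y'$. But $\tau x$ is also in the ring of $Y$, so $Y'=Y$. Then $x$ is in a level other than the first, and $\tau x$ is not in the last level, a contradiction.

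(c) Let $x$ be recurrent with $q$ least, so that $x\in Z_{u,d}$ with $|u|=q$ and $|d|\le B$. There are $O(k^hB)$ such intervals. It therefore suffices to show that $x$ lies in a ring when $[x-4hB,x+4hB]\subseteq Z_{u,d}$. In that case $\sigma^{jq}x=x+jd\in Z_{u,d}$ for all $|j|\le4h$.

Suppose $u=v^r$ with $r>1$. Since $\sigma^{|v|}$ is increasing on $C_v$, the sequence $x,\sigma^{|v|}x,\dots,\sigma^{r|v|}x$ is monotone. Thus $|\sigma^{|v|}x-x|\le|d|$, contradicting the choice of $q$.

Hence, for some $0\le t<q$, the itinerary of $y=\tau^tx$ repeats a canonical shift $u'$ of $u$ for at least $3h$ symbols. We have $y=\sigma^{q-t}(x-d)$ and $\sigma^qy=\sigma^{q-t}x$. As $\sigma^{q-t}$ is a translation on $Z_{u,d}$, we get $\sigma^qy=y+d$. So $y\in Y_{u',d}$, and $x$ lies in a ring. ∎

**Lemma 4.3.** *A cheap computation finds $p$ and an order on the labels for which $|E|=O(n/h)$. The set $E$ is the union of a short list of intervals.*

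*Proof.* Cut each cylinder of a length-$h$ word wherever one of $\sigma^0,\dots,\sigma^h$ crosses a superblock boundary. This gives $O(hk^hn/B)$ intervals on which windows are constant, which proves the second claim. All counts below are weighted sums over these intervals.

First consider $x\in W$ for which two of $x,\dots,\sigma^hx$ share a superblock. Then $\sigma^ix$ is recurrent for some $i<h$. Either $\sigma^ix\in W$, or one of $\sigma x,\dots,\sigma^ix$ is a gate by Lem. 4.2(b). By Lem. 4.2(c) and $B^3\le n$, there are only $(n/B)\Lambda^{O(1)}$ such cells.

Next consider $x$ whose $h+1$ superblocks are distinct. They have at most $h^2$ pairwise differences, each with at most $\log n$ prime divisors. So one of the first $h^3\lceil\log n\rceil$ primes gives a repeated label for at most $n/h$ such cells. Take this prime as $p$.

Finally, we order the labels greedily, smallest first. Call a cell *live* if its window has $h+1$ distinct labels and none of them has been chosen. For a label $\ell$, let $a_\ell$ count the live windows that contain $\ell$. Let $b_\ell$ count those in which $\ell$ is first or last. Then $\sum b_\ell=\frac2{h+1}\sum a_\ell$. While live cells remain, choose $\ell$ with $a_\ell>0$ and $b_\ell\le2a_\ell/(h+1)$. This removes $a_\ell$ live cells, of which exactly $b_\ell$ are marked. In total, at most $2n/(h+1)$ cells are marked in this way. There are at most $p=\log^{O(1)}n$ rounds. ∎

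**Lemma 4.4.** *Every chain lies in one ring or in $W$. Every cycle that misses $E$ lies in a ring with $d=0$. Each tower is a binary tree of intervals of depth at most $h$. The non-root nodes of all towers partition $W$, and Step 3 rotates every chain correctly.*

*Proof.* Only the last cell of a chain can be a gate, so Lem. 4.2(b) gives the first claim. It also shows that the chains in a ring are those listed in Step 3.

For every $x$, one of $x,\dots,\sigma^{h-1}x$ is marked. To see this, let the least label among $x,\dots,\sigma^{2h-1}x$ occur at $\sigma^ix$. If $i<h$, it is first in the window of $\sigma^ix$. Otherwise it is last in the window of $\sigma^{i-h}x$.

Consequently, chains in $W$ have at most $h$ cells, and every cycle inside $W$ meets $E$. A cycle that misses $E$ must therefore stay in one ring, which forces $d=0$.

A node at depth $t\le h$ in the tower of $J$ has the form $\{x\in C_u:\sigma^tx\in J\}$ with $|u|=t$, so it is an interval. Suppose it contained both $a-1$ and $a$ for a left endpoint $a$ of $\Pi$. Then $J$ would contain $\sigma^t(a-1)<\sigma^ta$, contrary to the cut at $\sigma^ta$. So each node lies in one interval of $\Pi$, and is either inside $E$ or disjoint from it. It follows that the depth is at most $h$ and that the non-root nodes partition the chains of $J$. Every chain in $W$ belongs to such a $J$.

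The cuts at the images of the first cells of the fragments ensure that a node receives records from at most one fragment of $U$ and one of $V$. So the tree is binary.

Each node's cells are vacated from left to right, and its unused cells still hold their original records. The $i$-th vacated cell of an internal node therefore receives the $i$-th smallest record of its children, which is the correct one. In the same way, the $i$-th saved record is the one destined for the $i$-th cell of $J$. ∎

We cannot simply sort the parked records afterwards, because the order of equal keys would be lost. The next lemma keeps track of that order in small space.

**Lemma 4.5.** *Suppose $\kappa\le2^h$ intervals of total length at most $B$ are filled one record at a time, each interval from left to right. With $O(1)$ work per record, $O(\kappa)$ further work, no comparisons and $O(s)$ workspace, we can rearrange the records online so that at the end their arrival order is a known concatenation of $O(\kappa)$ intervals.*

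*Proof.* Let $b=\lceil\sqrt\Lambda\rceil$. Divide each interval from the left into *pages* of $b$ items. A shorter last page is never considered complete. An item is *pending* if its page is incomplete, so at most $\kappa b$ items are pending.

We maintain the invariant that the pending items are the most recent arrivals. A table and its inverse map their arrival numbers, modulo $\kappa b$, to their intervals and page offsets. When a page fills, at most $b$ swaps place the $b$ oldest pending items in it, in order. This preserves the invariant. At the end, we use the table to put the remaining pending items in order along their cells, which form at most $\kappa$ intervals.

Completed pages appear in arrival order and fill each interval from left to right. We can therefore treat them as the items of a second copy of the procedure, and so on. Since $b^{4c+1}>B$, copy number $4c+1$ never completes a page. Each copy makes at most one item swap per item, which is $O(1)$ work per record. The arrival order is the concatenation of the final pending items of all copies, last copy first.

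The packed tables occupy $O(\kappa b\log(\kappa b))=O(4^h\Lambda)$ bits, which is $O(k^{3h})=O(s)$ words. Each entry is accessed in constant time. ∎

*Proof of Thm. 4.1.* By Lem. 4.4, Step 3 finishes all cells outside $E$, and Step 4 finishes the rest. All lists in the plan are short, and a tower has $O(2^h)$ nodes, each found by binary search. So Step 2 is cheap, as is loading the rings and towers into the workspace one at a time. Step 1 costs $O(L\log L)=O(n/\log n)$.

Step 3 takes constant time per cell and at most one comparison per cell of $W$. In a ring with $d=0$ it uses the optimal number of moves. In a chain, all but two moves take a misplaced record directly to its destination, and there are $|E|$ chains. Lem. 4.5 and Step 4 add $O(|E|)$ moves, and their only comparisons are accesses to encoded memory. Since $|E|=O(n/\log s)$, the sequential bounds follow. Sec. 3.5 gives them in the base case.

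For the parallel version, the cheap computations consist of sorting, prefix sums, binary searches and pointer jumping. They take $\Lambda^{O(1)}$ synchronous rounds with exclusive writes. We keep all processor states in encoded memory and run each round as a parallel loop of reads followed by a parallel loop of writes. Rings, towers, piece rotations and block swaps are sequential tasks of size $\Lambda^{O(c)}=(s\log n)^{O(1)}$. Tasks that run together modify disjoint cells and disjoint parts of the encoded memory. Parallel loops add $O(\log n)$ stack space.

In the base case, each cycle of a rotation is a known arithmetic progression modulo the length of the rotation. Saving one record opens it into a path. To shift a path, save the record that crosses its midpoint and recurse on both halves in parallel, stopping at length $\log n$. This adds $O(n/\log n)$ moves and uses $O(\log n)$ registers. ∎

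### 4.2 The Lower Bound

Let $n$ be divisible by 3. The *color* $\chi(y)\in\{U,V\}$ of an output cell $y$ is the run containing $\tau y$. Our random input has distinct keys. Its color sequence consists of $n/3$ independent groups, each equal to $UUV$ or $UVV$ with probability $1/2$.

**Theorem 4.6.** *For every $C\ge1$ there are $\alpha,\delta>0$ such that the following holds for large $n$ and $2\le s\le n^\delta$. Consider an always-correct, possibly randomized, comparison-based merging algorithm with workspace $s$ that makes at most $Cn$ comparisons. On the random input above, with probability at least $1-1/n$, it makes at least $n+\alpha n/\log s$ writes and at least $\mathrm{opt}+\alpha n/\log s$ moves.*

The proof has three parts. An algorithm with few extra writes must, in a short phase, fill a set of cells that is almost invariant under $\tau$. With few comparisons it can only fill a clustered set. But no small clustered set is almost invariant.

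Here cylinders refer to the two fragments $U$ and $V$. No three consecutive cells have the same color, which has two consequences.

- The cylinder of a word of length $t$ has at least $\lfloor n/3^t\rfloor$ cells, by induction on $t$.
- The map $\sigma$ is not a translation on any three consecutive cells of a run, so $|Z_{u,0}|\le2$ for every nonempty $u$. Hence $\sigma$ has at most 4 fixed points, and $O(\sqrt n)$ cycles of length at most $\frac12\log n$. In particular, $\mathrm{opt}\le n+O(n/\log n)$.

Let $K=s\lceil\log n\rceil$. Divide the execution into $N$ *phases*, each containing $K$ operations that are comparisons or writes (the last may contain fewer). A write is *wasted* if it is not the last write to its cell. Let $X$ be the number of wasted writes.

Tracing moves backward, the content of a cell at the end of a phase has an *origin*, which is a cell or register at the start of that phase. Let $S_i$ be the set of misplaced cells $y$ whose last write is in phase $i$ and whose origin in that phase is the cell $\tau y$. These sets are disjoint, and $|S_i|\le K$.

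**Lemma 4.7.** *At most $X+sN$ misplaced cells lie in no $S_i$, and $\sum_i|\tau S_i\setminus S_i|\le2X+2sN$.*

*Proof.* Let $y$ be misplaced and in no $S_i$, and consider its origin in the phase of its last write. This origin is a register for at most $s$ cells per phase. Otherwise it is a cell other than $\tau y$, which received the record destined for $y$ by a wasted write. Different cells $y$ give different writes. This proves the first claim.

Now let $y\in S_i$ and $x=\tau y\notin S_i$. Over all phases, at most $X+sN$ such cells $x$ lie in no $S_j$, and at most $X$ are written more than once. Every other such $x$ is written exactly once, in a phase $j\ne i$. At the start of phase $i$ it holds the record destined for $y$, so $j>i$. At the end of phase $i$, that record is therefore in both $x$ and $y$. All $n$ records must survive in $n+s$ locations, so this happens at most $s$ times per phase. ∎

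For a set $S$ of cells, let $\Phi(S)=\sum\log g$, summed over the gaps $g$ between consecutive elements of $S$.

**Lemma 4.8.** *With probability at least $1-1/n$, we have $\Phi(S_i)\le17K$ for every phase $i\le n$.*

*Proof.* Give each phase its own stream of random bits, and fix all streams. The moves of a phase are then determined by its index, by $|U|$, by the $K$ bits of memory at its start, and by at most $K$ three-way comparison outcomes. This is true whatever the algorithm has encoded in the array. The set $S_i$ is a subset of the at most $K$ cells written, and $\tau|_{S_i}$ is given by their origins. So the triple $(|U|,S_i,\tau|_{S_i})$ belongs to a family that does not depend on the input and has size at most $n^2\,2^K3^K2^K\le2^{6K}$.

Fix a member of this family, with set $S$. If it agrees with the input, it prescribes the number of $U$-colored cells up to each $y\in S$. Condition on all color groups that meet $S$. A gap $g$ contains $m$ other whole groups, where $m+1\ge\max\{1,(g-2)/3\}\ge g/5$. The number of $UUV$ groups among them takes any prescribed value with probability at most $(m+1)^{-1/2}$. Different gaps are independent, so the member agrees with the input with probability at most $\prod(5/g)^{1/2}$.

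If $\Phi(S)>17K$, this product is below $2^{-7K}$. A union bound gives failure probability at most $2^{-K}\le1/n$. ∎

**Lemma 4.9.** *For every $\Gamma\ge1$ there are $\alpha',\delta'>0$ such that the following holds for large $n$, for $2\le s\le n^{\delta'}$, and for every possible color sequence. If $K/\Gamma\le|S|\le K$ and $\Phi(S)\le17K$, then $|\tau S\setminus S|\ge\alpha'|S|/\log s$.*

*Proof.* Put
$$\varepsilon=\frac{|\tau S\setminus S|}{|S|},\qquad D=2^{\lceil204\Gamma\rceil+1},\qquad \theta=\frac1{10D},\qquad \delta'=\frac\theta{10},\qquad T=\Big\lfloor\frac{\log n}4\Big\rfloor .$$
We may assume $\varepsilon\le\theta$.

*The set $S$ meets few cylinders.* Split $S$ into clusters at gaps larger than $n^{1/4}$. The number of clusters is $M\le1+68K/\log n\le70s$, and each has diameter at most $Kn^{1/4}\le\sqrt n$. Cylinders of words of length $t\le T$ have more than $\sqrt n+1$ cells. So for each such $t$, a cluster meets at most two of them.

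*The set $S$ has many close pairs of different colors.* Since $\Phi(S)\le17\Gamma|S|$, at most $|S|/12$ gaps exceed $D/2$. Grouping consecutive elements therefore gives at least $|S|/5$ disjoint triples of diameter at most $D$. At most $D\varepsilon|S|\le|S|/10$ elements leave $S$ within $D$ applications of $\tau$. So at least $|S|/10$ of the triples stay in $S$ for that long.

If a triple has one color, then $\tau$ strictly decreases its diameter, because some cell in its range has the other color. The diameter is always at least 2, so each triple has both colors after some number $j<D$ of steps. Take the most common $j$. Since $\tau^j$ is injective, we obtain $\theta|S|$ disjoint pairs in $S$, each with two colors and distance at most $D$.

For a fixed $t\le T$, at most $MD$ of these pairs straddle a boundary between cylinders of length-$t$ words. As $|S|\ge s\log n/\Gamma$, we have $MD\le\theta|S|/2$ for large $n$. So at least $\theta|S|/2$ pairs lie within single cylinders.

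*Entropy.* Let $y$ be uniform in $S$. Let $I_t(y)$ be the first $t$ symbols of its itinerary, and let $H_t=H(I_t(y))$. Then $H_0=0$ and $H_T\le\log(2M)$. Write $h_2$ for the binary entropy function. For a cylinder containing $a$ elements of $S$ of one color and $b$ of the other, we have $(a+b)\,h_2(a/(a+b))\ge2\min\{a,b\}$. The pairs therefore give $H(\chi(y)\mid I_t(y))\ge\theta$. Since $I_{t+1}(\tau y)=(\chi(y),I_t(y))$,
$$H(I_{t+1}(\tau y))\ge H_t+\theta .$$

For $t<T$, the variables $I_{t+1}(\tau y)$ and $I_{t+1}(y)$ have total variation distance at most $\varepsilon$. Together they take at most $6M$ values. By Fano's inequality for an optimal coupling, their entropies differ by at most $h_2(\varepsilon)+\varepsilon\log(6M)$. Summing over $t<T$ gives
$$\log(140s)\ \ge\ H_T\ \ge\ T\big(\theta-h_2(\varepsilon)-\varepsilon\log(420s)\big).$$
For large $n$, the left side is at most $T\theta/2$. So either $h_2(\varepsilon)\ge\theta/4$ or $\varepsilon\log(420s)\ge\theta/4$. In both cases $\varepsilon\ge\alpha'/\log s$, with $\alpha'$ depending only on $\theta$. ∎

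*Proof of Thm. 4.6.* The algorithm makes at least $n-4+X$ writes, and $\mathrm{opt}\le n+O(n/\log n)$. If $X>n/10$, we are done. Otherwise $N\le(C+2)n/K\le n$, and so $sN\le(C+2)n/\log n$.

By Lem. 4.7, $\sum|S_i|\ge3n/4$ for large $n$. Let $\Gamma=4(C+2)$. The sets with fewer than $K/\Gamma$ cells have total size at most $n/4$, so the others have total size at least $n/2$. On the event of Lem. 4.8, Lem. 4.9 applies to each of the latter. Lem. 4.7 then gives
$$2X+2sN\ \ge\ \frac{\alpha'n}{2\log s}.$$
Since $n/\log n\le\delta n/\log s$, a small enough $\delta\le\delta'$ makes both $sN$ and $\mathrm{opt}-n$ at most $\alpha'n/(16\log s)$. Both claims follow with $\alpha=\min\{\alpha'/16,\,1/20\}$. ∎

A fork-join algorithm can be run on one processor, so Thm. 4.6 applies to it as well. Taking $s=\Theta(\log n)$ in both theorems gives the bound $n+\Theta(n/\log\log n)$ stated in Sec. 1.

## 5 An Optimization for Few Heavy Keys

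In DovetailSort, one of the two runs has few distinct keys. If the workspace can hold a constant number of words for each of them, the excess disappears. The tool is Rauzy induction [18], which is closely related to the orbit-counting algorithm of Agol, Hass and Thurston [19].

**Theorem 5.1.** *If $V$ has $m\ge1$ distinct keys, a sequential algorithm stably merges the runs in $O(n+m\log n)$ time and $O(m)$ workspace, with exactly $\mu$ writes and $\mathrm{opt}$ moves.*

*Proof.* Binary searches find at most $2m+1$ intervals on which $\sigma$ is a translation. To evaluate $\tau$, divide the array into $m$ nearly equal ranges and store the first target interval that meets each range. Scanning from there costs $O(n+m)$ in total over all cells. It remains to find one cell on each cycle.

We maintain the first-return map of $\sigma$ on a shrinking prefix of the array. It is stored as translated intervals, kept in two doubly linked lists, one in source order and one in target order. Let $a$ be last in source order and $b$ last in target order.

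If $a=b$, each cell of $a$ is the only remaining cell of its cycle. Follow the nontrivial ones among these cycles in the array, and delete $a$.

Otherwise, remove the last $r=\min\{|a|,|b|\}$ cells of the prefix. They lie in the target of $b$ and map into the target of $a$, so no cycle is lost. Both $a$ and $b$ lose their last $r$ cells. A new interval maps the last $r$ source cells of $b$ to the last $r$ target cells of $a$. At least one of $a$ and $b$ vanishes, so the lists do not grow. Each update takes constant time, and there are at most $n$ updates. ∎

## 6 Conclusion

For comparison-based merging in linear work, workspace $s$ costs $\Theta(n/\log s)$ extra moves in the worst case, for every $s$ between a constant and $n^\delta$. The result is asymptotic. The constants in TowerMerge are large, we have not implemented it, and it uses more comparisons than [4] on very unbalanced runs. Two questions remain open. One is whether reading the bits of integer keys can circumvent Thm. 4.6. The other is whether the counting sort in DovetailSort, which inverts a multiway merge, obeys a similar trade-off.
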